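\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Hogwild! with Increasing Mini-Batch Sizes:\\ A Short Proof by Comparison with Serial SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dijk et al.\ (2020) introduced an asynchronous version of Stochastic Gradient Descent (SGD) for heterogeneous local data in which mini-batch sizes grow almost linearly. Their main theorem bounds the mean squared error on strongly convex problems by $4\cdot 36^2N/(\mu^2t)+O(1/(t\ln t))$. We give a short, self-contained proof. Between iterations $t/2$ and $t$ we compare the algorithm with serial SGD on the same samples. A deterministic estimate shows that the two stay close, and the theorem follows by induction on $t$. The proof lowers $36$ to $13$, does not need convexity of the individual losses, and also covers exactly linear mini-batch sizes.
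\end{abstract}

\section{Introduction}

Consider the stochastic optimization problem
\[
\min_{w\in\mathbb{R}^q}\ \bigl\{F(w)=\E_{\xi\sim\cD}[f(w;\xi)]\bigr\},
\qquad \cD=\sum_{c=1}^n p_c\cD_c ,
\]
where only compute node $c$ can sample from $\cD_c$. \citet{source} solve it with an asynchronous algorithm in which the nodes communicate less and less often. Once its gradient computations are labelled $t=0,1,\dots$, the algorithm becomes an instance of the Hogwild!\ recursion \citep{hogwild}
\begin{equation}\label{eq:rec}
w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\nabla f(\hat w_t;\xi_t).
\end{equation}
Here $w_0$ and the step sizes $\eta_t>0$ are deterministic, the samples $\xi_t$ are i.i.d.\ with law $\cD$, and $\hat w_t$ is the local model at which gradient $t$ is evaluated. Let $F$ be $\mu$-strongly convex with minimizer $w_*$, and let $N=2\E\|\nabla f(w_*;\xi)\|^2$. For smooth convex losses, the main result of \citet[Theorem~2]{source} is
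\begin{equation}\label{eq:source}
\E\|w_t-w_*\|^2\le\frac{4\cdot36^2\,N}{\mu^2\,t}+O\Bigl(\frac1{t\ln t}\Bigr).
\end{equation}

Our proof of \eqref{eq:source} uses two properties of the asynchronous execution.

\begin{defn}\label{def:lag}
Let $\lambda:\{0,1,\dots\}\to\{1,2,\dots\}$ be nondecreasing with $\lambda(t)=o(t)$. A run of \eqref{eq:rec} has \emph{lag} $\lambda$ if the following hold.
\begin{enumerate}
\item[(a)] There are a total order $\prec$ on the labels and finite sets $\cU_t$, all possibly random, such that for every $t$,
\[
\hat w_t=w_0-\sum_{j\in\cU_t}\eta_jg_j,\qquad
\{j:j<t-\lambda(t)\}\subseteq\cU_t\subseteq\{j:j\prec t\}.
\]
\item[(b)] If $0\le b\le a-\lambda(a)$, then $w_b$ is independent of $(\xi_j)_{j\ge a}$.
\end{enumerate}
\end{defn}

One should think of $\prec$ as the order in which the gradients are actually computed. Property (a) says that a local model contains all sufficiently old updates, and only updates that already exist. Property (b) says that an iterate does not depend on samples that are used much later.

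The idea of the proof is that step sizes of order $1/t$ have a bounded sum over $[t/2,t]$. On this interval Gronwall's argument loses only a constant factor. It shows that the run stays within $O(\lambda/t)$ of serial SGD on the same samples, however the delays depend on the data. The interval is nevertheless long enough for serial SGD to shrink its initial error by a factor $8$. The two terms of \eqref{eq:source} are then the noise of serial SGD and the square of $\lambda/t$, where $\lambda$ is of order $\sqrt{t/\ln t}$.

\medskip\noindent
{\bf Contributions.}

{\bf [I]} We bound the error of every run with lag $\lambda$ (Theorem~\ref{thm:general}). The proof consists of one comparison lemma, the textbook estimate for serial SGD, and one induction. It never takes the conditional expectation of a delayed gradient, and it needs no separate uniform bound on the iterates.

{\bf [II]} We deduce \eqref{eq:source}, with $13$ in place of $36$ and without convexity of $f(\cdot;\xi)$ (Theorem~\ref{thm:main}). Only the growth rates of the sample sizes and step sizes enter, so the two scheduling lemmas of the original proof are not needed. No earlier convergence result is invoked.

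{\bf [III]} The same proof gives error $O(1/K)$ after $K$ gradients and $O(\sqrt K)$ communication rounds for exactly linear sample sizes (Corollary~\ref{cor:linear}). \citet{source} examine this case by experiment.

\section{Related Work}

\noindent
{\bf The Original Proof.}
\citet{source} show that their algorithm respects a delay function, and fit their sample sizes and step sizes to that function in two lemmas. They then apply a modified form of the Hogwild!\ bound of \citet{nguyen18,nguyen19}. The convergence analysis lies in that bound, which is obtained by deriving and unrolling a recursion that involves the errors of all recent reads. The form $4\alpha^2N/(\mu^2t)$ of our leading term, and the tolerance of delays of order $\sqrt{t/\ln t}$, are due to those papers.

\medskip\noindent
{\bf Asynchronous Training.}
That delays are asymptotically harmless is a known principle; see, for example, \citet{chaturapruek}. The shortest analyses we know use perturbed iterates \citep{mania}. In the form given by \citet{stich}, they combine a descent lemma for a virtual sequence, a bound on its distance to the true sequence, and a weighted summation. \citet{feyz} organize such arguments through general lemmas on delayed recursions. These analyses of SGD use conditionally unbiased gradients, a property that is sensitive to how iterations are labelled \citep{leblond} and that fails here (Section~\ref{sec:dep}). More recently, \citet{zheng} obtained an $O(1/t)$ rate for a federated scheme with stale gradients, and \citet{dahan} treated data-dependent delays for momentum methods with bounded gradients.

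\medskip\noindent
{\bf Local SGD.}
\citet{qin} prove the rate $O(1/K)$ with $O(\sqrt K)$ rounds for local SGD on heterogeneous data with increasing numbers of local steps. Their algorithm is synchronous and each local objective is strongly convex. Corollary~\ref{cor:linear} is an asynchronous counterpart.

\medskip\noindent
{\bf Restarts and Comparison.}
Our tools are known. Applying Gronwall's inequality on intervals of bounded total step size is the basic step of the ODE method \citep{benaim}. Restarted virtual sequences appear in \citet{koloskova} and, for asynchronous SGD, in \citet{islamov}; those sequences use full gradients evaluated along the true run. Our comparison sequence skips a block of updates and then runs SGD on the original samples. \citet{schliserman} use this construction to study the last iterate of serial SGD. Controlling delayed iterates by induction is also familiar \citep{feyz,adibi}. What we add is the observation that a single Gronwall estimate, taken in the order of computation, accounts for all of the asynchrony.

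\section{Hogwild! over Local Data Sets}

We recall the algorithm of \citet{source}, with the random assignment of work specified in their \textsc{Setup} procedure.

\subsection{Compute Nodes and Server}

Fix sample sizes $s_i\ge1$ and round step sizes $\bar\eta_i$, and put $S_i=s_0+\dots+s_{i-1}$. Round $i$ consists of the labels $S_i\le t<S_{i+1}$, and $\eta_t=\bar\eta_i$ for these labels. Independently for each $t$, an owner $c_t$ is drawn with probabilities $(p_c)$ and a sample $\xi_t$ is drawn from $\cD_{c_t}$. Thus the $\xi_t$ are i.i.d.\ with law $\cD$. All models start at $w_0$.

\begin{itemize}
\item A node handles its labels in increasing order. For label $t$ it computes $g_t$ at its current model $\hat w_t$ and subtracts $\eta_tg_t$ from that model. At the end of each round it sends the sum of its updates from that round to the server.
\item The server subtracts each sum it receives from the global model. When it has all messages of rounds $0,\dots,k-1$, it broadcasts the global model with the counter $k$.
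\item A node stores the largest counter it has received, initially $0$. When a larger one arrives, it adopts the broadcast model and reapplies its own unsent updates.
\end{itemize}

Messages may arrive out of order. As in the original, every label is eventually processed and $w_t$ is defined by \eqref{eq:rec}.

\subsection{Delay}

The algorithm limits delays by one of two waiting rules. Suppose that a node with counter $k$ has $r\ge1$ labels of round $i$ left, and put $u=S_{i+1}-r\ge S_i$.
\begin{enumerate}
\item[(W1)] The node waits while $u-S_k>\tau(u-1)$. Here $\tau$ is a positive function with $x-\tau(x)$ increasing.
\item[(W2)] The node waits while $i>k+d$. Here $d\ge0$ is a fixed integer.
\end{enumerate}
For (W1) let $k_i$ be the least $k\ge0$ with $S_k\ge S_i-\tau(S_i-1)$, and for (W2) let $k_i=\max\{0,i-d\}$. In both cases $k_i\le i$, and
\begin{equation}\label{eq:wait}
\text{a node computes a gradient of round $i$ or later only if its counter is at least $k_i$.}
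\end{equation}
We say that round $i$ \emph{opens} when broadcast $k_i$ is sent, or at the start if $k_i=0$.

To take expectations we need a model of the timing, which \citet{source} leave implicit. We ask only that the timing does not foresee rounds that have not opened.

\begin{ass}[No look-ahead]\label{ass:time}
Until round $i$ opens, the durations of the computations and deliveries of earlier rounds are determined by $(c_t,\xi_t)_{t<S_i}$ and by a random source $\omega$ that is independent of $(c_t,\xi_t)_{t\ge0}$.
\end{ass}

Speeds may therefore differ between nodes and depend on the samples being processed. Supplementary Material~\ref{app:alg} verifies the following.

\begin{lem}\label{lem:alg}
Let Assumption~\ref{ass:time} hold, and let $\lambda$ be a function as in Definition~\ref{def:lag}. If $t-\lambda(t)\le S_{k_i}$ for every round $i$ and every label $t$ of that round, then the run has lag $\lambda$.
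\end{lem}

\subsection{Dependence between Models and Samples}\label{sec:dep}

Both $\hat w_t$ and $\xi_t$ depend on the owner $c_t$, so they need not be independent. For example, take $f(w;\xi)=\frac12(w-\xi)^2$, $w_0=0$, $s_0\ge2$, and two equally likely nodes that hold the data $+1$ and $-1$. Then $\hat w_1=\bar\eta_0\xi_1$ if $c_0=c_1$, and $\hat w_1=0$ otherwise. A nonzero $\hat w_1$ reveals $\xi_1$, and so $\E[g_1\mid\hat w_1]\ne\nabla F(\hat w_1)$. In addition, a broadcast can bring updates with labels larger than $t$ into $\hat w_t$.

The original reduction to \citet{nguyen18,nguyen19} identifies the law of $\xi_t$ but does not address these two effects. Definition~\ref{def:lag} allows both.

\section{Convergence Rate for Strongly Convex Problems}

We keep three of the four assumptions that \citet{source} make on the problem. The fourth, convexity of each $f(\cdot;\xi)$, is not needed.

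\begin{ass}[$L$-smooth]\label{ass:smooth}
$\|\nabla f(w;\xi)-\nabla f(w';\xi)\|\le L\|w-w'\|$ for all $w,w',\xi$.
\end{ass}

\begin{ass}[$\mu$-strongly convex]\label{ass:sc}
For some $\mu>0$ and all $w,w'$,
\[
F(w)\ge F(w')+\langle\nabla F(w'),w-w'\rangle+\tfrac\mu2\|w-w'\|^2 .
\]
\end{ass}

\begin{ass}[Finite noise at the minimizer]\label{ass:noise}
$N=2\E\|\nabla f(w_*;\xi)\|^2<\infty$.
\end{ass}

\subsection{Sample Sizes and Round Step Sizes}

Let $m$ and $d\ge0$ be integers with $m+1>2(d+1)$, and let $M_0=(m+1)^2/4$. The sequences in \eqref{eq:source} are
\begin{equation}\label{eq:schedule}
s_i=\left\lceil\frac{m+i+1}{16(d+1)^2\ln\frac{m+i+1}{2(d+1)}}\right\rceil,\quad
\tau(x)=M_1+\sqrt{\frac{x+M_0}{4\ln(x+M_0)}},\quad
\bar\eta_i=\frac{12}{\mu\,(S_i+2\tau(S_i))}.
\end{equation}
The original specifies $M_1$ in terms of $m$, $d$ and $L/\mu$. Its value plays no role in our proof.

\subsection{Upper Bound}

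Our general estimate is proved in Supplementary Material~\ref{app:rec}.

\begin{thm}\label{thm:general}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold. Consider a run of \eqref{eq:rec} with lag $\lambda$, and suppose that $6\le\mu t\eta_t\le\alpha$ for all large $t$. Then for all $t\ge1$,
\[
\max\bigl\{\E\|w_t-w_*\|^2,\ \E\|\hat w_t-w_*\|^2\bigr\}
\le\frac{4\alpha^2N}{\mu^2\,t}+O\Bigl(\frac{\lambda(2t)^2}{t^2}\Bigr).
\]
The implied constant depends only on $L$, $\mu$, $N$, $\|w_0-w_*\|$, $\{\eta_t\}$ and $\lambda$.
\end{thm}

For \eqref{eq:schedule} the lag is $O(\sqrt{t/\ln t})$ and $\mu t\eta_t\to12$; see Supplementary Material~\ref{app:seq}. This gives the main theorem, which contains \eqref{eq:source}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:time}--\ref{ass:noise} hold. With the sequences \eqref{eq:schedule} and either waiting rule, for $t\ge2$,
\[
\E\|w_t-w_*\|^2\le\frac{4\cdot13^2\,N}{\mu^2\,t}+O\Bigl(\frac1{t\ln t}\Bigr).
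\]
The same bound holds for the local models $\hat w_t$.
\end{thm}

The implied constant does not depend on the dimension, the number of nodes or the timing. As in \eqref{eq:source}, it is left unspecified. The value our argument gives is large, since it contains a factor exponential in $L/\mu$, and we claim no improvement in how soon the leading term dominates.

\subsection{Further Consequences}

The sequences \eqref{eq:schedule} use $\Theta(\sqrt{K\ln K})$ rounds for $K$ gradients. Linear sample sizes remove the logarithm.

\begin{cor}\label{cor:linear}
Let Assumptions~\ref{ass:time}--\ref{ass:noise} hold. Use (W2) with $s_i=\Theta(i)$ and $\mu S_i\bar\eta_i\to12$. Then the first $K$ labels occupy $O(\sqrt K)$ rounds, and $\E\|w_K-w_*\|^2=O(1/K)$.
\end{cor}

The two variants that \citet{source} mention alongside their theorem are covered as well. Evaluating all of a node's gradients in a round at one model changes only the sets $\cU_t$. For masks, note that the proof uses only three facts about $\nabla f$: it is Lipschitz in $w$, its mean is $\nabla F$, and it has a finite second moment at $w_*$. Suppose that its support is split into at most $D$ blocks, and one block is chosen uniformly and multiplied by the number of blocks. Regard this choice as part of the sample. The three facts then hold with $DL$ and $DN$ in place of $L$ and $N$.

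\section{Conclusion}

On the interval $[t/2,t]$, asynchronous SGD with sublinear lag is a small pathwise perturbation of serial SGD. This fact and one induction give the convergence theorem of \citet{source}, with a smaller leading constant and without convexity of the individual losses.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs for the Distributed Algorithm}

\subsection{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

(a) Order the labels by the time at which their gradients are completed, breaking ties arbitrarily. Every local model equals $w_0$ minus a sum of distinct updates that are already complete. If $t$ is in round $i$, then by \eqref{eq:wait} the model $\hat w_t$ contains all updates with labels below $S_{k_i}$, and $S_{k_i}\ge t-\lambda(t)$.

(b) Let $a$ be in round $i$ and let $b\le a-\lambda(a)$. Then $b\le S_{k_i}$, so all gradients in $w_b$ are complete when round $i$ opens. Until that moment, a node that has reached round $i$ can only wait, or send empty messages for rounds in which it owns no label. This affects no model and no broadcast with counter at most $i$. By Assumption~\ref{ass:time}, $w_b$ is therefore a function of $\omega$ and $(c_t,\xi_t)_{t<S_i}$. As $a\ge S_i$, it is independent of $(\xi_j)_{j\ge a}$. \qed

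\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} from Theorem~\ref{thm:general}}\label{app:seq}

In \eqref{eq:schedule} we have $s_i=\Theta(i/\ln i)$. Hence $S_i=\Theta(i^2/\ln i)$ and $s_i=\Theta(\sqrt{S_i/\ln S_i})$. For $t$ in round $i$ it follows that $t\sim S_i$, so $\mu t\eta_t\to12$. For large $i$ we also have
\[
t-S_{k_i}\le s_i+\tau(S_i-1)\ \text{ under (W1)},\qquad
t-S_{k_i}\le s_{i-d}+\dots+s_i\ \text{ under (W2)}.
\]
Both bounds are $O(\sqrt{t/\ln t})$. So Lemma~\ref{lem:alg} applies with $\lambda(t)=\lceil A\sqrt{(t+3)/\ln(t+3)}\,\rceil$ for a large enough constant $A$. Theorem~\ref{thm:general} with $\alpha=13$ now gives Theorem~\ref{thm:main}.

In Corollary~\ref{cor:linear} we have $S_i=\Theta(i^2)$, which gives the number of rounds. The same argument applies with $\lambda(t)=\lceil A\sqrt{t+1}\,\rceil$. \qed

\section{Analysis of the Recursion}\label{app:rec}

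We prove Theorem~\ref{thm:general}. Translate so that $w_*=0$, and write $\rms{X}=(\E\|X\|^2)^{1/2}$. The letter $C$ denotes constants that may change from line to line. These constants, and all thresholds on $t$, depend only on the quantities listed in the theorem. By smoothness, every random vector $X$, independent of $\xi_j$ or not, satisfies
\begin{equation}\label{eq:growth}
\rms{\nabla f(X;\xi_j)}^2\le2L^2\rms{X}^2+N .
\end{equation}

For $t\ge0$ put
\[
t^+=\max\{j:j-\lambda(j)\le t\},\qquad \Lambda_t=\lambda(t^+),\qquad
a=\lfloor t/2\rfloor,\qquad b=\max\{0,a-\Lambda_t\}.
\]
The sequence $\Lambda_t$ is nondecreasing. Since $\lambda(j)=o(j)$, we have $t^+\sim t$, $\varepsilon_t:=\Lambda_t/(t+1)\to0$ and $b\sim t/2$. As $\eta_j\le C/(j+1)$, it follows that for all $t\ge0$,
\begin{equation}\label{eq:steps}
\eta_j\le\frac{C}{t+1}\quad(j\ge b),\qquad\qquad\sum_{j=a}^{t^+}\eta_j\le C .
\end{equation}

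For this fixed $t$, run serial SGD from label $a$ onward, starting at the slightly older point $w_b$:
\[
x_a=w_b,\qquad x_{j+1}=x_j-\eta_jh_j,\qquad h_j=\nabla f(x_j;\xi_j)\qquad(j\ge a).
\]
Let $R$ be the maximum of $\rms{w_b}$ and the numbers $\rms{\hat w_j}$ with $b\le j<a$.

\subsection{Comparison with serial SGD}

\begin{lem}\label{lem:compare}
There is a constant $C_0$ such that for all $t\ge0$ we have $\rms{x_t}\le C_0(1+R)$ and
\[
\max\{\rms{w_t-x_t},\ \rms{\hat w_t-x_t}\}\le C_0\,\varepsilon_t\,(1+R).
\]
\end{lem}

\begin{proof}
By \eqref{eq:growth}, $1+\rms{x_{j+1}}\le(1+C\eta_j)(1+\rms{x_j})$. With \eqref{eq:steps} this shows that $\rms{x_j}$ and $\rms{h_j}$ are at most $C(1+R)$ for $a\le j\le t^+$. By \eqref{eq:growth}, so is $\rms{g_j}$ for $b\le j<a$. The sum
\[
\delta_j=\sum_{b\le l<a}\eta_l\|g_l\|+\sum_{\substack{a\le l\le t^+\\ |l-j|\le\Lambda_t}}\eta_l\|h_l\|
\]
has at most $3\Lambda_t+1$ terms, so \eqref{eq:steps} gives $\rms{\delta_j}\le C\varepsilon_t(1+R)$.

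Now fix an outcome of the randomness. Let $J=\{j: j\preceq l\text{ for some }l\le t\}$ be the set of labels computed by the time that $0,\dots,t$ are all done. It contains $0,\dots,t$, and $\cU_j\subseteq J$ for $j\in J$. Definition~\ref{def:lag}(a) gives
\[
j\preceq l\quad\Longrightarrow\quad l\notin\cU_j\quad\Longrightarrow\quad j-\lambda(j)\le l .
\]
Hence every $j\in J$ has $j\le t^+$ and $\lambda(j)\le\Lambda_t$. Thus, for $j\in J$, the set $\cU_j$ contains every label below $j-\Lambda_t$. By the same implication with $j$ and $l$ exchanged, it contains no label above $j+\Lambda_t$.

For $j\in J$ with $j\ge a$, the set $\cU_j$ contains all labels below $b$, and therefore
\[
x_j-\hat w_j=
\underbrace{\sum_{\substack{l\in\cU_j\\ b\le l<a}}\eta_lg_l
+\sum_{\substack{l\in\cU_j\\ l\ge a}}\eta_lh_l-\sum_{a\le l<j}\eta_lh_l}_{\text{norm at most }\delta_j}
\;+\;\sum_{\substack{l\in\cU_j\\ l\ge a}}\eta_l(g_l-h_l).
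\]
List these labels $j$ in the order of computation, $j_1\prec\dots\prec j_M$. Let $Z_\nu$ be the sum of $\eta_j\|g_j-h_j\|$ over the first $\nu$ of them, with $Z_0=0$. The display gives $\|x_{j_\nu}-\hat w_{j_\nu}\|\le\delta_{j_\nu}+Z_{\nu-1}$. Since $g_j$ and $h_j$ use the same sample, smoothness yields
\[
Z_\nu\le(1+L\eta_{j_\nu})Z_{\nu-1}+L\eta_{j_\nu}\delta_{j_\nu},
\qquad\text{and so}\qquad
Z_M\le\exp\Bigl(L\sum_{j=a}^{t^+}\eta_j\Bigr)\sum_{j=a}^{t^+}L\eta_j\delta_j .
\]
The last bound involves neither $J$ nor $\prec$. By \eqref{eq:steps} and the triangle inequality, $\rms{Z_M}\le C\varepsilon_t(1+R)$.

Finally, $\|x_t-\hat w_t\|\le\delta_t+Z_M$, because $t$ is one of the $j_\nu$. The same bound holds for
\[
x_t-w_t=\sum_{b\le l<a}\eta_lg_l+\sum_{a\le l<t}\eta_l(g_l-h_l).\qedhere
\]
\end{proof}

\subsection{Progress of serial SGD}

The next estimate is the standard one for SGD without delays.

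\begin{lem}\label{lem:serial}
For all large $t$, \ $\displaystyle\rms{x_t}^2\le\frac{R^2}{64}+\frac{2\alpha^2N}{\mu^2t}$.
\end{lem}

\begin{proof}
We may assume $R<\infty$. For large $t$ we have $b=a-\Lambda_t\le a-\lambda(a)$. Since $x_j$ is a function of $w_b,\xi_a,\dots,\xi_{j-1}$, Definition~\ref{def:lag}(b) makes it independent of $\xi_j$. By strong convexity, $\E\langle h_j,x_j\rangle=\E\langle\nabla F(x_j),x_j\rangle\ge\mu\rms{x_j}^2$. Also, $\eta_j\le\min\{1/\mu,\ \mu/(2L^2)\}$ for all $j\ge a$ once $t$ is large. With \eqref{eq:growth} we get
\[
\rms{x_{j+1}}^2\le(1-2\mu\eta_j+2L^2\eta_j^2)\rms{x_j}^2+\eta_j^2N
\le(1-\mu\eta_j)\rms{x_j}^2+\eta_j^2N .
\]
Iterating, and using $6/j\le\mu\eta_j\le\alpha/j$, we obtain
\[
\rms{x_t}^2\le R^2\exp\Bigl(-6\sum_{j=a}^{t-1}\frac1j\Bigr)+\frac{\alpha^2N}{\mu^2}\sum_{j=a}^{t-1}\frac1{j^2}.
\]
The first sum is at least $\ln(t/a)\ge\ln2$. The second is at most $\frac1{a-1}-\frac1{t-1}\sim\frac1t$, hence at most $2/t$ for large $t$.
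\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $r_t=\max\{\rms{w_t},\rms{\hat w_t}\}$. We find a constant $B$ such that for all $t\ge1$,
\begin{equation}\label{eq:claim}
r_t\le\phi(t):=\Bigl(\frac{4\alpha^2N}{\mu^2t}+\frac{B^2\Lambda_t^2}{t^2}\Bigr)^{1/2}.
\end{equation}
This proves the theorem, because $t^+\le2t$ for large $t$, and so $\Lambda_t\le C\lambda(2t)$.

Choose $t_0\ge1$ so that for $t\ge t_0$ Lemma~\ref{lem:serial} applies, $b\ge t/3$, and $C_0\varepsilon_t\le1/48$. Lemma~\ref{lem:compare} gives $r_t\le C(1+R)$, where $R=\|w_0\|$ for $t=0$ and $R\le\max_{j<t}r_j$ for $t\ge1$. So the finitely many $r_t$ with $t<t_0$ are bounded by a constant, and we can choose $B\ge16C_0$ such that \eqref{eq:claim} holds for $1\le t<t_0$.

Let $t\ge t_0$, and assume \eqref{eq:claim} for all smaller positive indices. Since $j\phi(j)$ is nondecreasing and $b\ge t/3$, we have $R\le3\phi(t)$. Lemma~\ref{lem:serial} gives
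\[
\rms{x_t}^2\le\Bigl(\frac9{64}+\frac12\Bigr)\phi(t)^2\le\Bigl(\frac78\,\phi(t)\Bigr)^2 .
\]
Lemma~\ref{lem:compare}, together with $C_0\varepsilon_t\le B\Lambda_t/(16t)\le\phi(t)/16$, now gives
\[
r_t\le\frac78\,\phi(t)+C_0\varepsilon_t+3C_0\varepsilon_t\,\phi(t)
\le\Bigl(\frac78+\frac1{16}+\frac1{16}\Bigr)\phi(t)=\phi(t).
\]
This completes the induction. \qed

\end{document}
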